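# The Size of Generic Solution Sets for a Class of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We consider Zaslavski's space of approximately solvable equilibrium problems over a separable complete metric space without isolated points, omitting his hypothesis on distances. Outside a σ-porous set, every problem is well-posed, has no solution, or has a solution set homeomorphic to the irrationals, and the Hausdorff dimension of its solution set is given by an exact formula. Every infinite-dimensional Banach space contains a closed set without isolated points, of any prescribed positive Hausdorff dimension, on which a generic uniformly continuous problem of this class has a solution set of full dimension.

## 1. Introduction

Equilibrium problems contain minimization problems and variational inequalities as special cases [1], and their well-posedness is studied, for instance, in [2, 3]. In this paper we determine how large the solution set of a typical problem can be.

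Throughout, $(X,\rho)$ is a nonempty separable complete metric space without isolated points. The diameter of $A\subset X$ is denoted by $|A|$, with $|\emptyset|=0$. A function $f:X\times X\to\mathbb R$ defines the problem

$$\text{find } x\in X \text{ with } f(x,y)\ge 0\quad\forall y\in X. \tag{P}$$

For $\epsilon\ge0$, put

$$S(f,\epsilon)=\{x\in X: f(x,y)\ge-\epsilon\ \ \forall y\in X\},\qquad S(f)=S(f,0). \tag{1.1}$$

Following Zaslavski [3], let $\mathcal A$ consist of the continuous functions $f$ which vanish on the diagonal and satisfy two conditions.

(P1) $S(f,\epsilon)\neq\emptyset$ for every $\epsilon>0$.

(P2) $\sup\{|f(x,y)|:\rho(x,y)\le t\}\to0$ as $t\to0^+$.

Let $\mathcal A_u$ be the set of uniformly continuous members of $\mathcal A$. The letter $\mathcal B$ stands for either $\mathcal A$ or $\mathcal A_u$. Write $\|f-g\|=\sup|f-g|$. The space $\mathcal B$ is complete in the metric $\min\{1,\|f-g\|\}$, and

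$$S(h,\delta)\subset S(f,\delta+\|h-f\|) \tag{1.2}$$

whenever $\|h-f\|<\infty$. We call $f$ *well-posed* if $|S(f,\epsilon)|\to0$ as $\epsilon\to0^+$. By Cantor's intersection theorem and (1.2), this is equivalent to the existence, uniqueness and stability properties in [3, Theorem 1.1].

For $0<a<b$, consider the set of points whose distances avoid the interval $(a,b)$:

$$G(a,b)=\{x\in X:\rho(x,y)\notin(a,b)\ \ \forall y\in X\}. \tag{1.3}$$

This set shrinks when the interval grows. Zaslavski proved that a generic $f\in\mathcal A$, in the sense of Baire category, is well-posed under the following hypothesis.

(P3) There is $\Delta>0$ such that $G(a,b)=\emptyset$ whenever $0<a<b<\Delta$.

Generic uniqueness is also known, under suitable hypotheses, for minimization problems [4], supinf problems [5, 6] and monotone equilibrium problems [7]. One might therefore expect at least uniqueness to survive when (P3) is relaxed to the absence of isolated points. We show that it can fail as badly as the dimension of $X$ permits, and we measure the failure exactly. Property (P3) is not assumed below.

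Call a set $E\subset X$ *tame* if for each $b>0$ there is $a\in(0,b)$ with $E\cap G(a,b)=\emptyset$. A countable union of tame sets is *σ-tame*. Compact sets are tame (Lemma 2.2), and (P3) makes $X$ tame.

Let $\mathcal H^s$ be the $s$-dimensional Hausdorff measure, with $\mathcal H^0$ the counting measure, and put $\dim_H\emptyset=0$. A set is *$s$-negligible* if it is the union of a σ-tame set and an $\mathcal H^s$-null set. In particular, $0$-negligible means σ-tame. Define

$$D(A)=\inf\{s\ge0: A\text{ is } s\text{-negligible}\}\in[0,\infty]. \tag{1.4}$$

Thus $D(A)$ is the least Hausdorff dimension that can remain after a σ-tame set is removed from $A$.

Set $V(f,r)=\{h\in\mathcal B:\|h-f\|<r\}$. For $\alpha\in(0,1)$, a set $Q\subset\mathcal B$ is *$\alpha$-porous* if for all $f\in Q$ and $r\in(0,\alpha]$ there is $g\in\mathcal B$ with $V(g,\alpha r)\subset V(f,r)\setminus Q$. A countable union of such sets, with varying $\alpha$, is *σ-porous*. It is necessarily of the first category. "Nearly all" will mean "all outside a σ-porous set".

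Our main result is the following.

**Theorem 1.1.** *There is a set $\mathcal F\subset\mathcal B$ with σ-porous complement such that every $f\in\mathcal F$ satisfies:*

(i) *if $S(f,\epsilon)$ is σ-tame for some $\epsilon>0$, then either $f$ is well-posed or $S(f)=\emptyset$;*

(ii) *if $S(f,\epsilon)$ is σ-tame for no $\epsilon>0$, then $S(f)$ is homeomorphic to the space of irrational numbers;*

(iii) $\dim_H S(f)=\lim_{\epsilon\to0^+}D(S(f,\epsilon))$.

In particular, a typical problem with two solutions has a continuum of them. We also obtain the optimal generic bounds in terms of $X$ alone.

**Theorem 1.2.** *A generic $f\in\mathcal B$ has at most one solution if and only if $X$ is σ-tame. Moreover, $D(X)$ is the least $s\in[0,\infty]$ such that $\dim_H S(f)\le s$ for a generic $f\in\mathcal B$.*

Closed subsets of $\mathbb R^n$ are σ-compact. Hence, on those without isolated points, a generic problem has at most one solution. This fails in every infinite-dimensional Banach space.

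**Theorem 1.3.** *Let $Y$ be an infinite-dimensional Banach space and let $\theta\in(0,\infty]$. There is a bounded closed separable set $X\subset Y$ without isolated points such that, with $\rho$ the norm metric, $S(f)$ is homeomorphic to the irrationals and*

$$\dim_H S(f)=\dim_H X=\theta \tag{1.5}$$

*for nearly all $f\in\mathcal A_u$, and also for nearly all $f\in\mathcal A$ with $\|f-\rho\|<1/2$.*

The ball in the last assertion cannot be replaced by the whole of $\mathcal A$, whatever $X$ is (Remark 6.1).

We know of no earlier result on the dimension of generic solution sets in this class. The closest analogue known to us is the formula of Balka, Buczolich and Elekes [8] for level sets of generic continuous functions on compact spaces. There, topologically zero-dimensional sets play the role of our σ-tame sets. The case $s=0$ of Section 4 follows the pattern of the Hurewicz dichotomy for σ-compactness (see [9, Chapters 7 and 21]). The main work is the case $s>0$, where measure has to be retained through infinitely many scales in a space which need not be locally compact or doubling.

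## 2. Auxiliary results

The first lemma rests on the known local character of σ-porosity (see [10]). We include a proof.

**Lemma 2.1.** *Let $Q\subset\mathcal B$. Suppose that for each $f\in Q$ and all sufficiently small $\epsilon>0$ there is $g\in\mathcal B$ such that $\|g-f\|\le2\epsilon$ and $Q\cap V(g,\epsilon)$ is σ-porous. Then $Q$ is σ-porous.*

*Proof.* Well-order the family $\{W_\xi\}$ of all open sets whose intersection with $Q$ is σ-porous, and let $W$ be its union. The sets

$$Q_{\xi,n}=\Big\{f\in Q\setminus\bigcup_{\eta<\xi}W_\eta:\ V(f,1/n)\subset W_\xi\Big\},\quad n\ge1, \tag{2.1}$$

are σ-porous and cover $Q\cap W$. For fixed $n$, their mutual distances are at least $1/n$. Write $Q_{\xi,n}=\bigcup_{j>n}Q_{\xi,n,j}$, where $Q_{\xi,n,j}$ is $1/j$-porous and possibly empty. For fixed $n$ and $j$, a ball of radius at most $1/j$ centered in one of the sets $Q_{\xi,n,j}$ misses all the others. Hence $\bigcup_\xi Q_{\xi,n,j}$ is $1/j$-porous, and $Q\cap W$ is σ-porous.

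For $f,\epsilon,g$ as in the hypothesis, $V(g,\epsilon)\subset V(f,3\epsilon)\cap W$. So for $j\ge3$, the set of those $f\in Q\setminus W$ for which the hypothesis holds with all $\epsilon\le1/j$ is $1/j$-porous. These sets cover $Q\setminus W$. □

**Lemma 2.2.**

(a) *If $|A|<b$, then $A\cap G(a,b)=\emptyset$ for all small $a>0$. Consequently, compact sets are tame.*

(b) *If $2a<b$, then $G(a,b)$ is a union of countably many closed sets, called its cells, of diameter at most $a$ and at mutual distances at least $b$.*

(c) *If $0<a_k<1/k$ for all $k\ge m$, then $X\setminus\bigcup_{k\ge m}G(a_k,1/k)$ is tame.*

(d) *There is a σ-tame set $E_*$ such that every point of $X\setminus E_*$ has arbitrarily small clopen neighborhoods.*

*Proof.* (a) Let $x\in A$. Since $x$ is not isolated, there is $y$ with $0<\rho(x,y)<b-|A|$. For every $z\in A$, the larger of $\rho(z,x)$ and $\rho(z,y)$ lies in $[\rho(x,y)/2,b)$. Thus any $a<\rho(x,y)/2$ works. For the second assertion, note that a compact set is a finite union of sets of diameter less than $b$.

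(b) The set $G(a,b)$ is closed, and the distance between two of its points is at most $a$ or at least $b$. Hence $\rho(x,y)\le a$ is an equivalence relation on it, with closed classes. Separability makes the number of classes countable.

(c) Given $b>0$, take $k\ge m$ with $1/k\le b$. Then $G(a_k,b)\subset G(a_k,1/k)$.

(d) Let $E_*$ be the union over $m$ of the sets in (c), with $a_k=1/(2k)$. If $x\notin E_*$, then for infinitely many $k$ the open ball of radius $1/k$ about $x$ equals the closed ball of radius $1/(2k)$. □

## 3. Two perturbation lemmas

The second case in the next proof adapts the perturbations of [3, Lemmas 2.1 and 3.1].

**Lemma 3.1.** *Let $E\subset X$ be σ-tame. For nearly all $f\in\mathcal B$, either $f$ is well-posed or $S(f)\cap E=\emptyset$.*

*Proof.* We may assume that $E$ is tame. It suffices to show, for each $n\ge1$, that

$$Q_n=\{f\in\mathcal B: S(f)\cap E\ne\emptyset,\ \ |S(f,\delta)|>2/n\ \ \forall\delta>0\} \tag{3.1}$$

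is σ-porous. Let $f\in\mathcal B$ and $\epsilon\in(0,1)$. By Lemma 2.1, we only need $g\in\mathcal B$ with $\|g-f\|\le2\epsilon$ and $Q_n\cap V(g,\epsilon)=\emptyset$. Using (P2), choose $b>0$ such that

$$|f(x,y)|\le\epsilon\quad\text{whenever }\rho(x,y)\le b. \tag{3.2}$$

In both cases below, the formula for $g$ shows that $g$ is continuous, satisfies (P2), vanishes on the diagonal, and is uniformly continuous if $f$ is. It also gives $\|g-f\|\le2\epsilon$.

*Case 1: $S(f,\epsilon)$ meets $G(t,b)$ for every $t\in(0,b)$.* Choose $a\in(0,b/2)$ with $E\cap G(a,b/2)=\emptyset$. Take a Lipschitz function $\psi:[0,\infty)\to[-2\epsilon,\epsilon]$ with $\psi(0)=0$, $\psi=-2\epsilon$ on $[a,b/2]$, and $\psi=\epsilon$ on $[b,\infty)$. Put

$$g(x,y)=f(x,y)+\psi(\rho(x,y)). \tag{3.3}$$

If $x\in S(f,\epsilon)\cap G(t,b)$, then $g(x,y)\ge0$ unless $\rho(x,y)\le t$. Letting $t\to0$ and using (P2) for $g$, we obtain (P1). Thus $g\in\mathcal B$.

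By (3.2) and the choice of $a$, for each $x\in E$ there is $y$ with $g(x,y)\le-\epsilon$. Hence $S(h)\cap E=\emptyset$ for every $h\in V(g,\epsilon)$.

*Case 2: $S(f,\epsilon)\cap G(a,b)=\emptyset$ for some $a\in(0,b)$.* Pick $x_0\in S(f,\epsilon)$. With $\phi(x)=\max\{0,1-n\rho(x,x_0)\}$ and $f^-=\max\{-f,0\}$, put

$$g(x,y)=f(x,y)+\phi(x)\min\{f^-(x,y),\epsilon\}-2\epsilon(1-\phi(x))\min\{1,\rho(x,y)/a\}. \tag{3.4}$$

Then $x_0\in S(g)$, so $g\in\mathcal B$.

Suppose that $\rho(x,x_0)\ge1/n$. We claim that $g(x,y)\le-\epsilon$ for some $y$. If $x\notin S(f,\epsilon)$, this follows from $g(x,\cdot)\le f(x,\cdot)$. If $x\in S(f,\epsilon)$, take $y$ with $a<\rho(x,y)<b$ and use (3.2). The claim gives $|S(h,\delta)|\le2/n$ whenever $h\in V(g,\epsilon)$ and $0<\delta<\epsilon-\|h-g\|$. □

Let $\Lambda=\{2^{-k}:k\ge1\}$. By a *scale function* we mean a map $\beta:\Lambda\to(0,1)$ with $\beta(a)<a$ for all $a$.

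**Lemma 3.2.** *Let $\beta$ be a scale function. For nearly all $h\in\mathcal B$, there are infinitely many $a\in\Lambda$ such that*

$$h(x,y)\ge0\quad\text{whenever }\beta(a)\le\rho(x,y)\le a. \tag{3.5}$$

*Proof.* Let $Q_k$ be the set of those $h$ for which (3.5) fails for all $a\in\Lambda$ with $a\le2^{-k}$. Given $f\in\mathcal B$ and $\epsilon\in(0,1)$, choose $a\in\Lambda$, $a\le2^{-k}$, such that $|f(x,y)|\le\epsilon$ whenever $\rho(x,y)\le a$. Put $g=f+2\epsilon\min\{1,\rho/\beta(a)\}$. Since $g\ge f$, property (P1) is preserved and $g\in\mathcal B$. Every $h\in V(g,\epsilon)$ satisfies (3.5). By Lemma 2.1, $Q_k$ is σ-porous. □

## 4. Sets with prescribed gaps

In view of Lemma 3.2, we look for points all of whose small positive distances lie in prescribed intervals $[\beta(a),a]$.

**Proposition 4.1.** *Let $s\ge0$, and let $F\subset X$ be closed, bounded and not $s$-negligible. There exist $b_0>0$ and a scale function $\beta$ with the following property. If*

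$$a_n\in\Lambda,\qquad b_n=\beta(a_n),\qquad 2a_n<b_{n-1}\qquad\forall n\ge1, \tag{4.1}$$

*then*

$$\mathcal H^s\Big(F\cap\bigcap_{n\ge1}G(a_n,b_{n-1})\Big)>0. \tag{4.2}$$

We first prove two lemmas, in which $s>0$ is fixed. Define

$$c(A)=\inf\Big\{\sum_j|B_j|^s:\ A\setminus\bigcup_jB_j\text{ is σ-tame}\Big\}, \tag{4.3}$$

the infimum being over countable families of subsets of $X$. The function $c$ is monotone and countably subadditive, and $c(A)\le|A|^s$. Since Hausdorff content and Hausdorff measure have the same null sets, $c(A)=0$ exactly when $A$ is $s$-negligible.

Call $A$ *$b$-null* if $c(A\cap G(a,b))\to0$ as $a\to0^+$. Subsets and finite unions of $b$-null sets are $b$-null. We use four further facts.

(N1) Sets of diameter less than $b$, sets $A$ with $c(A)=0$, and the sets $X\setminus G(a,b)$ are $b$-null.

(N2) If the sets $A_i$ are $b$-null and $\sum_ic(A_i)<\infty$, then $\bigcup_iA_i$ is $b$-null.

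(N3) If $b'<b$, then every $b'$-null set is $b$-null.

(N4) If $A$ is $b$-null for every $b>0$, then $c(A)=0$.

Facts (N1) and (N3) follow from Lemma 2.2(a) and the monotonicity of $G$. For (N2), split off a small tail of the series. For (N4), given $\epsilon>0$, choose $a_k\in(0,1/k)$ with $c(A\cap G(a_k,1/k))<2^{-k}\epsilon$. Then Lemma 2.2(c) gives $c(A)\le\epsilon$.

The next lemma plays the role of the increasing sets lemma for Hausdorff content (compare [11]).

**Lemma 4.2.** *Let $\lambda>0$ and $c(A)>6^s\lambda$. There is $b>0$ such that, for every finite family $\{B_j\}$ with $\sum_j|B_j|^s\le\lambda$, the set $A\setminus\bigcup_jB_j$ is not $b$-null.*

*Proof.* Suppose not. For each $k\ge1$ there are then sets $B_{k,1},B_{k,2},\dots$, only finitely many of them nonempty, with nonincreasing diameters, such that

$$\sum_j|B_{k,j}|^s\le\lambda,\qquad A\setminus\bigcup_jB_{k,j}\ \text{ is } (1/k)\text{-null}. \tag{4.4}$$

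Fix a free ultrafilter $\omega$ on the positive integers, and put $t_j=\lim_{k\to\omega}|B_{k,j}|$. Then $\sum_jt_j^s\le\lambda$.

Let $\Omega$ be the set of ultrafilters $p$ on $X$ which contain $A$ and which, for some $b_p>0$, contain no $b_p$-null set. Every $A'\subset A$ with $c(A')>0$ belongs to a member of $\Omega$. Indeed, by (N4), $A'$ is not $b$-null for some $b$. The sets $A'\setminus N$, where $N$ is $b$-null, then form a filter base, and any ultrafilter containing them lies in $\Omega$.

Let $p\in\Omega$ and $k>1/b_p$. By (4.4) and (N3), $p$ contains some $B_{k,j}$. By (N1), $|B_{k,j}|\ge b_p$, and so $j\le\lambda b_p^{-s}$. This bound does not depend on $k$. Hence there is an index $j(p)$ with

$$\{k:B_{k,j(p)}\in p\}\in\omega,\qquad t_{j(p)}\ge b_p>0. \tag{4.5}$$

Let $J=\{j(p):p\in\Omega\}$. For each $j\in J$, select $p_j\in\Omega$ with $j(p_j)=j$. By (4.5), there is $K_j\in p_j$ with $|K_j|<2t_j$. Put

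$$K_j'=\{x\in X:\rho(x,K_j)\le2t_j\},\qquad\text{so that}\quad|K_j'|\le6t_j. \tag{4.6}$$

Now let $p\in\Omega$ and $j=j(p)$. By (4.5), for some $k$ the set $B_{k,j}$ belongs to both $p$ and $p_j$ and has diameter less than $2t_j$. It meets $K_j$, because both sets belong to $p_j$. Therefore it is contained in $K_j'$, and $K_j'\in p$.

It follows that $A\setminus\bigcup_{j\in J}K_j'$ belongs to no member of $\Omega$, so $c$ vanishes on this set. By (4.6), $c(A)\le6^s\lambda$, a contradiction. □

Put $\kappa=14^{-s}$.

**Lemma 4.3.** *Let $A$ be closed and bounded, with $c(A)>0$. There is $b=b(A)>0$ such that for each $a\in(0,b/2)$ there is a finite nonempty family $\mathcal C(A,a)$ of closed subsets of $A\cap G(a,b)$ with the following properties.*

(a) *Its members $C$ satisfy $c(C)>0$ and $|C|\le a$, and their mutual distances are at least $b$.*

(b) *If $B_1,\dots,B_l$, where $l\ge0$, have diameters at least $b$ and $\sum_j|B_j|^s\le\kappa c(A)$, then*

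$$\sum\{c(C):C\in\mathcal C(A,a),\ C\cap B_j=\emptyset\ \ \forall j\}\ge c(A). \tag{4.7}$$

*Proof.* Take $b$ from Lemma 4.2 with $\lambda=7^{-s}c(A)$, and let $a\in(0,b/2)$. List as $C_1,C_2,\dots$ those intersections of $A$ with cells of $G(a,b)$ on which $c$ is positive. The remaining intersections are countable in number, so by (N1) the set $A\setminus\bigcup_iC_i$ is $b$-null. The list is infinite, since otherwise $A$ would be $b$-null.

Each family $\{C_1,\dots,C_m\}$ satisfies (a). Suppose that none satisfies (b). For a given $m$, choose $B_1,\dots,B_l$ violating (b). Since $\kappa c(A)=2^{-s}\lambda$, we have $l\le N:=\lfloor\lambda b^{-s}\rfloor$.

For $i\le m$, let $\chi_m(i)$ be the least $j$ such that $C_i$ meets $B_j$, and let $\chi_m(i)=0$ if there is none. For $1\le j\le l$, the union of the $C_i$ with $\chi_m(i)=j$ has diameter at most $|B_j|+2a\le2|B_j|$. Therefore

$$\sum_{j=1}^N\Big|\bigcup_{\chi_m(i)=j}C_i\Big|^s\le\lambda,\qquad\sum_{\chi_m(i)=0}c(C_i)\le c(A). \tag{4.8}$$

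A subsequence of $(\chi_m)$ converges pointwise to a map $\chi$ from the positive integers to $\{0,\dots,N\}$. The inequalities (4.8) hold for the restriction of $\chi$ to every finite set, and hence for $\chi$ itself.

Put $W_j=\bigcup_{\chi(i)=j}C_i$. By the second inequality, (N1) and (N2), the set $W_0$ is $b$-null. Hence $A\setminus\bigcup_{j=1}^NW_j$ is $b$-null. In view of the first inequality, this contradicts the choice of $b$. □

*Proof of Proposition 4.1.* For $s>0$, fix $b(A)$ and $\mathcal C(A,a)$ as in Lemma 4.3 for every closed bounded set $A$ which is not $s$-negligible.

For $s=0$, we define these objects directly. Let $A$ be closed, bounded and not σ-tame. By Lemma 2.2(c), there is $b(A)>0$ such that $A\cap G(a,b(A))$ is σ-tame for no $a\in(0,b(A))$. For $a<b(A)/2$, one of the countably many cells of $G(a,b(A))$ therefore meets $A$ in a set which is not σ-tame. Let $\mathcal C(A,a)$ consist of this single set.

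In either case, put $b_0=b(F)$ and $\mathcal T_0=\{F\}$. For $k\ge1$, define

$$\begin{aligned}
\mathcal T_k&=\mathcal T_{k-1}\cup\bigcup\{\mathcal C(A,2^{-k}):A\in\mathcal T_{k-1},\ 2^{1-k}<b(A)\},\\
\beta(2^{-k})&=\min\big(\{2^{-k-1}\}\cup\{b(A):A\in\mathcal T_k\}\big).
\end{aligned} \tag{4.9}$$

Every $\mathcal T_k$ is finite, so $\beta$ is a scale function.

Let $a_n=2^{-k_n}$ satisfy (4.1), and put $k_0=0$. The sequence $(k_n)$ is strictly increasing. Set

$$\mathcal L_0=\{F\},\qquad\mathcal L_n=\bigcup_{A\in\mathcal L_{n-1}}\mathcal C(A,a_n),\qquad Z=\bigcap_{n\ge0}\ \bigcup_{A\in\mathcal L_n}A. \tag{4.10}$$

By induction, $\mathcal L_n\subset\mathcal T_{k_n}$, and $b(A)\ge b_n>2a_{n+1}$ for $A\in\mathcal L_n$. Thus the families $\mathcal L_n$ are well defined, and for $n\ge1$ their members lie in $F\cap G(a_n,b_{n-1})$. It remains to show that $\mathcal H^s(Z)>0$.

The set $Z$ is closed and totally bounded, hence compact. By Cantor's theorem it meets every member of every $\mathcal L_n$. This settles the case $s=0$.

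Let $s>0$, and let $\mathcal U$ be a finite cover of $Z$ by nonempty open subsets of $X$. We claim that

$$\sum_{B\in\mathcal V}|B|^s\ge\kappa c(A)\quad\text{whenever }A\in\mathcal L_n\text{ and }\mathcal V\subset\mathcal U\text{ covers }Z\cap A. \tag{4.11}$$

The members of $\mathcal U$ have positive diameters. For all large $n$ these diameters exceed $a_n$, and then (4.11) holds because $\mathcal V\neq\emptyset$ and $c(A)\le a_n^s$.

Assume (4.11) at level $n+1$, and take $A$ and $\mathcal V$ at level $n$. Call $B\in\mathcal V$ large if $|B|\ge b(A)$. If the large sets contribute at least $\kappa c(A)$ to the sum, we are done.

Otherwise, let $\mathcal C'$ consist of the members of $\mathcal C(A,a_{n+1})$ which meet no large set. By (4.7), $\sum_{C\in\mathcal C'}c(C)\ge c(A)$. For $C\in\mathcal C'$, the family $\mathcal V_C=\{B\in\mathcal V:B\cap C\ne\emptyset\}$ covers $Z\cap C$. These families are pairwise disjoint by Lemma 4.3(a), since their members are not large. Hence

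$$\sum_{B\in\mathcal V}|B|^s\ge\sum_{C\in\mathcal C'}\sum_{B\in\mathcal V_C}|B|^s\ge\kappa\sum_{C\in\mathcal C'}c(C)\ge\kappa c(A). \tag{4.12}$$

Downward induction gives (4.11) for $n=0$. The Hausdorff measure of a compact set can be computed from finite open covers, so $\mathcal H^s(Z)\ge\kappa c(F)>0$. □

## 5. Proofs of Theorems 1.1 and 1.2

**Lemma 5.1.** *Let $s\ge0$, $f\in\mathcal B$, $\epsilon\in(0,1)$, and let $U\subset X$ be open. Suppose that $S(f,\epsilon)\cap U$ is not $s$-negligible. Then there is $g\in\mathcal B$ with $\|g-f\|\le2\epsilon$ such that, for nearly all $h\in V(g,\epsilon)$, the set $S(h)\cap U$ is not $s$-negligible.*

*Proof.* The set $S(f,\epsilon)\cap U$ is a countable union of closed bounded sets. One of them, say $F$, is not $s$-negligible. Take $b_0$ and $\beta$ from Proposition 4.1, and put

$$g=f+2\epsilon\min\{1,\rho/b_0\}\in\mathcal B. \tag{5.1}$$

Every $h\in V(g,\epsilon)$ satisfies

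$$h(x,y)\ge0\quad\text{whenever }x\in F\text{ and }\rho(x,y)\ge b_0. \tag{5.2}$$

By Lemma 3.2, nearly all such $h$ also satisfy (3.5) for infinitely many $a\in\Lambda$. Fix one of these functions, and let $E_1,E_2,\dots$ be arbitrary tame sets. Choose $a_1,a_2,\dots\in\Lambda$ successively, each satisfying (3.5), and so small that (4.1) holds and

$$E_n\cap G(a_n,b_{n-1})=\emptyset\quad\forall n\ge1. \tag{5.3}$$

The set $M=F\cap\bigcap_nG(a_n,b_{n-1})$ misses $\bigcup_nE_n$, and $\mathcal H^s(M)>0$ by Proposition 4.1.

Let $x\in M$ and $0<\rho(x,y)<b_0$. Since $b_n$ decreases to $0$, we have $b_n\le\rho(x,y)<b_{n-1}$ for some $n\ge1$. As $x\in G(a_n,b_{n-1})$, it follows that $\beta(a_n)\le\rho(x,y)\le a_n$, and so $h(x,y)\ge0$. Together with (5.2), this gives $M\subset S(h)\cap U$. Since the sets $E_n$ were arbitrary, $S(h)\cap U$ is not $s$-negligible. □

*Proof of Theorem 1.1.* Fix $s\ge0$ and an open set $U$. We show that nearly all $f\in\mathcal B$ have the following two properties.

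(P4) If $S(f,\epsilon)\cap U$ is $s$-negligible for no $\epsilon>0$, then $S(f)\cap U$ is not $s$-negligible.

(P5) If $S(f,\epsilon)\cap U$ is $s$-negligible for some $\epsilon>0$, then $f$ is well-posed or $\mathcal H^s(S(f)\cap U)=0$.

By Lemma 5.1, the set of functions violating (P4) satisfies the hypothesis of Lemma 2.1.

Suppose that $f$ violates (P5). Then $S(f,\epsilon)\cap U\subset E\cup N$ for some $\epsilon>0$, where $E$ is σ-tame and $\mathcal H^s(N)=0$. By (1.2), $S(h)\cap U\subset E\cup N$ for all $h\in V(f,\epsilon)$. By Lemma 3.1, nearly all these $h$ are well-posed or satisfy $S(h)\cap U\subset N$, and so have property (P5). Lemma 2.1 now applies with $g=f$.

Fix a countable base of $X$ which includes $X$ itself. Let $\mathcal F$ consist of the functions which satisfy (P4) and (P5) for all rational $s\ge0$ and all basic $U$, and which also have the following property.

(P6) Either $f$ is well-posed or $S(f)\cap E_*=\emptyset$.

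Here $E_*$ is the set in Lemma 2.2(d). By the above and Lemma 3.1, $\mathcal B\setminus\mathcal F$ is σ-porous. Let $f\in\mathcal F$.

Assertion (i) is (P5) with $s=0$ and $U=X$.

Under the hypothesis of (ii), (P4) shows that $S(f)$ is not σ-tame. Since singletons are tame, $S(f)$ is uncountable and $f$ is not well-posed. By (P6), the closed set $S(f)$ has a base of relatively clopen sets.

Let $U$ be a basic set meeting $S(f)$. By (P5) with $s=0$, none of the sets $S(f,\epsilon)\cap U$, $\epsilon>0$, is σ-tame. By (P4), neither is $S(f)\cap U$, and so this set lies in no compact set. Thus all compact subsets of $S(f)$ have empty relative interior.

The Alexandrov–Urysohn theorem [9, Theorem 7.7] states that a nonempty separable completely metrizable space with a clopen base, in which all compact sets have empty interior, is homeomorphic to the irrationals. This proves (ii).

Finally, let $L$ be the limit in (iii), which exists by monotonicity. Take $U=X$. For rational $s$ with $0<s<L$, (P4) gives $\mathcal H^s(S(f))>0$. For rational $s>L$, (P5) gives $\mathcal H^s(S(f))=0$, since a well-posed problem has only one solution. Hence $\dim_HS(f)=L$. □

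*Proof of Theorem 1.2.* By Theorem 1.1, nearly all $f$ satisfy $\dim_HS(f)\le D(X)$. If $X$ is σ-tame, nearly all $f$ also have at most one solution.

Conversely, suppose that $X$ is not $s$-negligible. Apply Lemma 5.1 with $f=0$ and $U=X$. Since $\mathcal B$ is complete, the functions $h$ for which $S(h)$ is not $s$-negligible form a set of the second category. If $X$ is not σ-tame, we may take $s=0$, and these functions have uncountably many solutions. If $0<s<D(X)$, they satisfy $\dim_HS(h)\ge s$. □

## 6. Proof of Theorem 1.3

We use the limit set of an infinite system of similarities whose pieces shrink but remain uniformly separated. The convergence exponent of the ratios has a familiar role in such systems; see Good [12] and Mauldin and Urbański [13].

By Riesz's lemma, there are unit vectors $e_1,e_2,\dots\in Y$ with $\|e_k-e_l\|_Y\ge1$ for $k\neq l$. If $\theta<\infty$, let $r_k=\gamma(k\log^2(k+1))^{-1/\theta}$, where $\gamma>0$ is so small that all $r_k\le1/8$ and $\sum_kr_k^\theta\le1$. If $\theta=\infty$, let $r_k=(8\log(k+2))^{-1}$. In both cases,

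$$0<r_k\le1/8,\qquad r_k\to0,\qquad\sum_kr_k^s=\infty\quad\forall s\in(0,\theta). \tag{6.1}$$

Let $X$ be the set of all points

$$e_{k_1}+r_{k_1}e_{k_2}+r_{k_1}r_{k_2}e_{k_3}+\cdots, \tag{6.2}$$

where the *code* $(k_1,k_2,\dots)$ is any sequence of positive integers. These points have norm at most $2$. For a finite word $w=k_1\dots k_n$, put $r_w=r_{k_1}\cdots r_{k_n}$, with $r_w=1$ for the empty word. Let $X_w$ be the set of points whose codes begin with $w$.

If $x$ and $y$ have distinct codes with longest common prefix $w$, then (6.2) gives

$$r_w/2\le\rho(x,y)\le4r_w. \tag{6.3}$$

Thus codes are unique, the sets $X_w$ form a countable base, and no point is isolated. By (6.3) and induction on $n$, the first $n$ letters of the codes are eventually constant along any Cauchy sequence in $X$. Such a sequence therefore converges in $X$, and $X$ is closed. If $\theta<\infty$, the sum of $|X_w|^\theta$ over the words of any fixed length is at most $4^\theta$. Hence $\dim_HX\le\theta$.

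Let $0<s<\theta$ and let $w$ be a word. We show that $X_w$ is not $s$-negligible. Let $E_0,E_1,\dots$ be tame sets, and let $v$ be a word extending $w$ by $n\ge0$ letters. By (6.3),

$$X_{vk}\subset G(4r_vr_k,\,r_v/2)\quad\text{whenever }r_k<1/8. \tag{6.4}$$

So $X_{vk}$ misses $E_n$ for all large $k$. By (6.1), there is a finite set $I_v$ of letters such that

$$\sum_{k\in I_v}r_k^s\ge1,\qquad X_{vk}\cap E_n=\emptyset\quad\forall k\in I_v. \tag{6.5}$$

Let $Z$ be the set of points whose codes are built from $w$ by repeatedly appending to the current word $v$ a letter $k\in I_v$. Then $Z\subset X_w\setminus\bigcup_nE_n$. Choosing each new letter with probability proportional to $r_k^s$ defines a Borel probability measure $\mu$ on the compact set $Z$. By (6.5), $\mu(Z\cap X_v)\le(r_v/r_w)^s$ for every $v$ extending $w$. In particular, $\mu$ has no atoms.

If a Borel set $B\subset Z$ has at least two points, let $v$ be the longest common prefix of the codes of all its points. Then $B\subset X_v$ and $|B|\ge r_v/2$, so

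$$\mu(B)\le(2|B|/r_w)^s. \tag{6.6}$$

Summing over covers gives $\mathcal H^s(Z)\ge(r_w/2)^s>0$. Hence $X_w$ is not $s$-negligible.

It follows that $\dim_HX=\theta$, and that every $A\subset X$ with nonempty interior in $X$ satisfies $D(A)=\theta$ and is not σ-tame. By Theorem 1.1, it remains to check that $S(f,\epsilon)$ has nonempty interior for all $\epsilon>0$ and all $f$ in the two classes named in Theorem 1.3.

If $f\in\mathcal A_u$, uniform continuity makes $S(f,\epsilon)$ a neighborhood of the nonempty set $S(f,\epsilon/2)$.

Let $f\in\mathcal A$ with $\|f-\rho\|<1/2$. If $x\in X_k$ and $y\notin X_k$, then $\rho(x,y)\ge1/2$ and so $f(x,y)>0$. Since $|X_k|\to0$, (P2) gives $f\ge-\epsilon$ on $X_k\times X_k$ for all large $k$. For these $k$, the open set $X_k$ lies in $S(f,\epsilon)$. The proof of Theorem 1.3 is complete. □

**Remark 6.1.** For every $X$, the well-posed problems form a set of the second category in $\mathcal A$. If $X$ is compact, all problems are solvable and Theorem 1.1(i) applies. Otherwise, there are $\delta>0$ and points $y_1,y_2,\dots$ at mutual distances at least $2\delta$. Fix $x_0\in X$, and put

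$$f(x,y)=-\min\Big\{1,\frac{\rho(x,y)}{\delta}\Big\}\sum_{n\ge1}\max\Big\{0,1-\frac{2\rho(y,y_n)}{\delta}\Big\}\min\{1,n\rho(x,x_0)\}. \tag{6.7}$$

The summands have uniformly separated supports and $f(x_0,\cdot)=0$, so $f\in\mathcal A$. If $x\ne x_0$, then $f(x,y_n)=-1$ for all large $n$. Hence every $h\in\mathcal A$ with $\|h-f\|<1$ satisfies $S(h,\epsilon)=\{x_0\}$ for small $\epsilon>0$, and is well-posed.

**Remark 6.2.** The alternative $S(f)=\emptyset$ cannot be omitted from Theorem 1.1. Let $X=\bigcup_{n\ge1}[n,n+1/(2n)]\subset\mathbb R$. If $f\in V(\rho,1/2)$, then each $S(f,\epsilon)$ with $\epsilon>0$ contains all but finitely many of these intervals, so $f$ is not well-posed. Since $X$ is σ-compact, Theorem 1.1(i) shows that nearly all such $f$ have no solution.

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

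[2] M. Bianchi, G. Kassay, and R. Pini, "Well-posed equilibrium problems," *Nonlinear Analysis*, vol. 72, no. 1, pp. 460–468, 2010.

[3] A. J. Zaslavski, "Generic well-posedness for a class of equilibrium problems," *Journal of Inequalities and Applications*, vol. 2008, Article ID 581917, 9 pages, 2008.

[4] R. Deville and J. P. Revalski, "Porosity of ill-posed problems," *Proceedings of the American Mathematical Society*, vol. 128, pp. 1117–1124, 2000.

[5] P. S. Kenderov and R. E. Lucchetti, "Generic well-posedness of supinf problems," *Bulletin of the Australian Mathematical Society*, vol. 54, pp. 5–25, 1996.

[6] D. Gaumont, D. Kamburova, and J. P. Revalski, "Generic variational principles for supinf problems with constraints," arXiv:2609.28289, 2026.

[7] X. Qiu, W. Jia, and D. Peng, "An approximation theorem and generic convergence for equilibrium problems," *Journal of Inequalities and Applications*, vol. 2018, Article 30, 2018.

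[8] R. Balka, Z. Buczolich, and M. Elekes, "A new fractal dimension: the topological Hausdorff dimension," *Advances in Mathematics*, vol. 274, pp. 881–927, 2015.

[9] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, NY, USA, 1995.

[10] L. Zajíček, "On σ-porous sets in abstract spaces," *Abstract and Applied Analysis*, vol. 2005, no. 5, pp. 509–534, 2005.

[11] R. O. Davies, "Increasing sequences of sets and Hausdorff measure," *Proceedings of the London Mathematical Society* (3), vol. 20, pp. 222–236, 1970.

[12] I. J. Good, "The fractional dimensional theory of continued fractions," *Proceedings of the Cambridge Philosophical Society*, vol. 37, pp. 199–228, 1941.

[13] R. D. Mauldin and M. Urbański, "Dimensions and measures in infinite iterated function systems," *Proceedings of the London Mathematical Society* (3), vol. 73, pp. 105–154, 1996.
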